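# Pure Differentially Private Empirical Risk Minimization: Low-Rank Gradients and the Optimality of Basic Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily, Smith and Thakurta showed that, in the worst case, privately minimizing a sum of convex Lipschitz losses costs about as much as privately estimating one gradient. Under $(\epsilon,\delta)$-differential privacy this principle is local. If the gradients at each parameter value lie in a known $k$-dimensional subspace, which may move with the parameter, then noisy gradient descent has excess risk $O(\sqrt{k\log(1/\delta)}/\epsilon)$ in every dimension.

We prove that the principle fails under $(\epsilon,0)$-differential privacy. For $\mathrm{polylog}(\epsilon n)\le k\le\epsilon n$, the optimal excess risk on $n$ records is $\tilde\Theta(\sqrt{kn/\epsilon})$, although any single gradient can be released with error $O(k/\epsilon)$. Gradient descent with Laplace noise and basic composition is therefore optimal for this class, up to logarithmic factors, among all algorithms. We also give matching bounds for strongly convex losses and for small positive $\delta$.

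The lower bounds hold on a Euclidean ball of polynomial dimension. They rest on a family of $2^K$ convex functions with well-separated near-minimizers, of which only $O(\log^4K)$ are distinct in the neighborhood of any point.

## 1 Introduction

Bassily, Smith and Thakurta [BST14] determined the cost of privacy for convex empirical risk minimization (ERM) in dimension $p$. It is about $\sqrt p/\epsilon$ under approximate privacy and $p/\epsilon$ under pure privacy. Both quantities equal the error of releasing a single gradient. They reached the first with gradient descent and the second with the exponential mechanism. They also remarked that gradient descent seems to need strong composition [DRV10], which pure privacy lacks.

Is this a weakness of one algorithm, or can it be a property of the optimization problem? We show that it can be a property of the problem. We construct convex losses whose gradients are very cheap to release, yet on which no purely private algorithm does substantially better than paying for each gradient step separately.

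**Problem formulation.** A problem consists of a compact convex set $\mathcal C\subset\mathbb R^p$, a universe $\mathcal X$, and a differentiable convex loss $\ell(\cdot;d)$ for each $d\in\mathcal X$. For a data set $\mathcal D=(d_1,\dots,d_n)$, write $\mathcal L(\theta;\mathcal D)=\sum_i\ell(\theta;d_i)$. The *excess risk* of an algorithm $\mathcal A$ is
$$\sup_{\mathcal D}\ \Big(\mathbb E\,\mathcal L(\mathcal A(\mathcal D);\mathcal D)-\min_{\theta\in\mathcal C}\mathcal L(\theta;\mathcal D)\Big).$$
As in [BST14], we do not divide by $n$. The problem has *gradient rank* at most $k$ if
$$V(\theta)=\operatorname{span}\{\nabla\ell(\theta;d):d\in\mathcal X\}$$
has dimension at most $k$ for every $\theta\in\mathcal C$. The span is over the whole universe, so $V(\theta)$ is public.

**Motivation.** The dimension enters the analysis of noisy gradient descent only through the norm of the noise, and noise is needed only inside $V(\theta)$. Projected private gradient methods exploit this by estimating the current gradient subspace from public data [ZWB20, KRRT20]. Our formulation is their ideal case, in which the subspace is known exactly.

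If the subspace is fixed, the problem is $k$-dimensional and [BST14] gives pure privacy with excess risk $O(k/\epsilon)$. If it moves, the approximate-privacy bound is unaffected. One might expect the pure-privacy bound to be unaffected too.

**Differential privacy.** An algorithm is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for every event $E$ and all data sets differing in one record. The case $\delta=0$ is called pure privacy [DMNS06].

**Setting parameters.** We assume that $\mathcal C$ has diameter at most 1 and that $\|\nabla\ell(\theta;d)\|\le1$ on $\mathcal C$. Throughout, $n\ge2$, $0<\epsilon\le1$, $0\le\delta\le n^{-2}$ and $1\le k\le\epsilon n$. Define
$$N=\min\{\epsilon n,\ \ln(1/\delta)\},\qquad \Gamma=\frac{\sqrt{kN}}{\epsilon}.$$
For pure privacy, $N=\epsilon n$ and $\Gamma=\sqrt{kn/\epsilon}$.

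| Assumptions | $(\epsilon,0)$: upper bound | $(\epsilon,0)$: previous lower bound | $(\epsilon,0)$: **lower bound, this work** | $(\epsilon,n^{-2})$: optimal risk |
|---|---|---|---|---|
| Gradient rank $k$ | $\sqrt{kn/\epsilon}$ | $k/\epsilon$ | $\sqrt{kn/\epsilon}$ | $\sqrt k/\epsilon$ |
| … and 1-strongly convex | $k/\epsilon$ | $k^2/(\epsilon^2n)$ | $k/\epsilon$ | $k/(\epsilon^2n)$ |

*Table 1. Excess risk with no restriction on $p$, ignoring logarithmic factors. The earlier lower bounds are those of [BST14] with $p=k$. The new bounds assume $k\ge\mathrm{polylog}(\epsilon n)$.*

### 1.1 Contributions

**Theorem 1.1.** There is an absolute constant $c$ such that the following holds whenever $N\ge2$ and $c\log^4N\le k\le N$.

1. Every problem of gradient rank at most $k$ has an $(\epsilon,\delta)$-private algorithm with excess risk $O(\Gamma)$. For some such problem, every $(\epsilon,\delta)$-private algorithm has excess risk $\Omega(\Gamma/\log^2N)$.
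2. For $\Delta$-strongly convex losses with $0<\Delta\le1$, the corresponding bounds are $O(\Gamma_\Delta)$ and $\Omega(\Gamma_\Delta/\log^4N)$, where $\Gamma_\Delta=\min\{\Gamma,\Gamma^2/(\Delta n)\}$.

In the hard problems, $\mathcal C$ is a Euclidean ball and $p=O(N^7)$.

**Gradient descent.** The upper bounds follow from standard arguments, which we include for comparison. One runs noisy gradient descent and uses the better of basic and strong composition.

**Lower bounds.** The lower bounds are our contribution. They allow the algorithm to know the losses completely, run for unlimited time, and hide everything except its output.

For example, take $\epsilon=1$ and $k=\mathrm{polylog}(n)$. Any one gradient can be released under pure privacy with error $\mathrm{polylog}(n)$. The whole problem can be solved under $(1,n^{-2})$-privacy with excess risk $\mathrm{polylog}(n)$. Solving it under pure privacy costs $\tilde\Omega(\sqrt n)$.

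The strongly convex bound limits the localization technique of [BST14] in the same way. Their excess risk decays like $1/n$, whereas at fixed rank the worst-case excess risk has no polynomial decay.

**Locally indistinguishable convex functions.** We index losses by the leaves of a binary tree of depth $K$. Minimizing a loss requires finding its leaf, and its gradient suggests the path one step at a time. The difficulty is that records leaving the current path at different depths naturally have different gradients. We add convex terms that merge these records into $O(\log^4K)$ classes at every point of the space, at a constant cost in the Lipschitz bound.

We leave open the case of constant rank, the exact logarithmic factors, and the smallest dimension in which the full separation occurs.

### 1.2 Other Related Work

Zhou, Wu and Banerjee [ZWB20] analyze gradient descent with an iterate-dependent subspace under approximate privacy. Related dimension-independent upper bounds appear in [KRRT20, SSTT20].

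Lin, Wang, Ma and Wang [LWMW25] convert approximate privacy to pure privacy by post-processing, taking $\ln(1/\delta)=\tilde O(p)$. This lets a gradient method attain $\tilde O(p/\epsilon)$, so the composition obstacle can be avoided when $k=p$. Applied to the algorithm of Section 2, their conversion gives $\tilde O(\sqrt{kp}/\epsilon)$. Theorem 1.1 shows that no method can remove the polynomial dependence on $p$ from such a bound.

The lower bounds of [BST14], and those for sparse gradients in [GGKKM24], come from mean estimation. In those instances a single gradient is already hard to release. Menart and Nikolov [MN25] exploit the need for many gradients, but their bound concerns the running time of algorithms restricted to a private oracle. Steinke and Ullman [SU16] determine the dependence on $\delta$ for one-way marginals.

Our last step is the packing argument of Hardt and Talwar [HT10]. The construction borrows Nemirovski's maximum of linear functions with staggered offsets [Nem94]. It also borrows nearly orthogonal directions and norms of thresholded coordinates from lower bounds on generalization [Fel16, AKL21, SSK24]. To our knowledge, the terms that merge records and the resulting Lemma 3.1 are new.

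### 1.3 Additional Definitions

- Norms are Euclidean, $B(x,\rho)$ is a closed ball, $\Pi_{\mathcal C}$ is projection onto $\mathcal C$, and $(a)_+=\max\{a,0\}$. We write $\log$ for the base-2 logarithm.
- A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. It is $\Delta$-strongly convex if it remains convex after subtracting $\frac\Delta2\|\cdot\|^2$.
- The *Moreau envelope* of a convex $L$-Lipschitz function $F:\mathbb R^q\to\mathbb R$ is $F^\lambda(x)=\min_{x'}\{F(x')+\|x'-x\|^2/(2\lambda)\}$. It is convex, $L$-Lipschitz and $(1/\lambda)$-smooth, and $F-\lambda L^2/2\le F^\lambda\le F$. The minimum is attained within distance $\lambda L$ of $x$.

### 1.4 Organization of this Paper

Section 2 gives the upper bounds. Section 3 states the main lemma and derives the lower bounds from it. Section 4 proves the lemma.

## 2 Gradient Descent and Private Optimization with Low-Rank Gradients

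> **Algorithm 1: Noisy gradient descent in the gradient subspace**
>
> **Input:** data set $\mathcal D$, privacy parameters $(\epsilon,\delta)$, step sizes $\eta_t$, averaging weights.
>
> 1. If $N=\epsilon n$, set $T=\lfloor\epsilon n/k\rfloor$ and use noise with density proportional to $\exp(-\epsilon\|b\|/(2T))$.
> 2. Otherwise, set $T=n^2$ and use spherical Gaussian noise with variance $\nu^2=18T\ln(1/\delta)/\epsilon^2$ per coordinate.
> 3. Fix $\theta_1\in\mathcal C$. For $t=1,\dots,T$, draw noise $b_t$ in the space $V(\theta_t)$ and set $\theta_{t+1}=\Pi_{\mathcal C}\big(\theta_t-\eta_t(\nabla\mathcal L(\theta_t;\mathcal D)+b_t)\big)$.
> 4. Output the weighted average of $\theta_1,\dots,\theta_T$.

**Theorem 2.1 (Privacy guarantee).** Algorithm 1 is $(\epsilon,\delta)$-differentially private. If $N=\epsilon n$, it is $(\epsilon,0)$-differentially private.

*Proof.* Condition on the earlier noisy gradients, which fixes $\theta_t$. For every data set, the gradient lies in $V(\theta_t)$, and changing one record moves it by at most 2.

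In the first case, each step is $(\epsilon/T,0)$-private by the triangle inequality, and basic composition applies.

In the second case, we use three facts about zero-concentrated privacy (zCDP) [BS16]. The Gaussian mechanism with sensitivity 2 is $(2/\nu^2)$-zCDP. These parameters add under adaptive composition. Finally, $\kappa$-zCDP implies $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-privacy. Here $\kappa=\epsilon^2/(9\ln(1/\delta))$, so the first parameter is at most $\epsilon/9+2\epsilon/3$. ∎

**Theorem 2.2 (Utility guarantee).** With suitable step sizes and weights, Algorithm 1 has excess risk $O(\Gamma)$. For $\Delta$-strongly convex losses, it achieves $O(\Gamma_\Delta)$.

*Proof.* We use the following standard bounds.

**Lemma 2.3 ([NJLS09, LSB12]).** Run $T$ steps of projected stochastic gradient descent on a convex function over a set of diameter at most 1. Suppose the gradient estimates are conditionally unbiased and have second moment at most $G^2$. With $\eta_t=1/(G\sqrt T)$ and equal weights, the expected error is at most $G/\sqrt T$. If the function is $\lambda$-strongly convex, then $\eta_t=2/(\lambda(t+1))$ and weights proportional to $t$ give expected error at most $2G^2/(\lambda(T+1))$.

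In the first case of the algorithm, $\|b_t\|$ has a Gamma distribution with shape at most $k$ and scale $2T/\epsilon$. Thus $\mathbb E\|b_t\|^2\le8k^2T^2/\epsilon^2\le8n^2$, and we may take $G^2=9n^2$. Since $T\ge\epsilon n/(2k)$, we get $G^2/T\le18\Gamma^2$.

In the second case, $G^2=n^2+k\nu^2$ gives $G^2/T\le19\Gamma^2$. Both claims now follow from Lemma 2.3, with $\lambda=\Delta n$ for strongly convex losses. ∎

## 3 Lower Bounds on Excess Risk

Both lower bounds use the following lemma, which is proved in Section 4.

**Lemma 3.1 (Locally indistinguishable convex functions).** There is an absolute constant $c_1\ge1$ with the following property. For every integer $h\ge6$ and $K=2^h$, there are $q=O(K^7)$ and convex functions $\varphi_\sigma:\mathbb R^q\to[0,\infty)$, indexed by $\sigma\in\{0,1\}^K$, such that:

1. Each $\varphi_\sigma$ is 14-Lipschitz and $O(Kh)$-smooth.
2. For each $\sigma$, some $x_\sigma$ satisfies $\|x_\sigma\|\le2\sqrt K$ and $\varphi_\sigma(x_\sigma)\le1/16$.
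3. For each $x\in\mathbb R^q$, at most $2^{K/4}$ strings $\sigma$ satisfy $\varphi_\sigma(x)<1/4$.
4. Each $x\in\mathbb R^q$ has a neighborhood on which the functions $\varphi_\sigma$ have at most $c_1h^4$ distinct restrictions.

### 3.1 Lower Bounds for Lipschitz Convex Functions

Assume the hypotheses of Theorem 1.1, with $c$ sufficiently large. Set
$$r=\left\lfloor\frac{k}{2c_1\log^4N}\right\rfloor\ge1,$$
and let $K=2^h$ be the largest power of two that is at most $N/r$. Then $6\le h\le\log N$ and $N/2\le rK\le N$.

Let $\mathcal C=B(0,1/2)\subset(\mathbb R^q)^r$, and write $\theta=(\theta^{(1)},\dots,\theta^{(r)})$. The universe consists of the tuples $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_r)$ of $K$-bit strings and one extra record $\bot$. Define
$$\ell(\theta;\boldsymbol\sigma)=\frac1{56r\sqrt K}\sum_{j=1}^r\varphi_{\sigma_j}\big(4\sqrt{rK}\,\theta^{(j)}\big),\qquad \ell(\theta;\bot)=0.\tag{1}$$

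By Part 1 of the lemma, each block of the gradient has norm at most $1/\sqrt r$, so the losses are 1-Lipschitz. By Part 4, at a given $\theta$ each block takes at most $c_1h^4$ values as $\boldsymbol\sigma$ varies. The gradient rank is therefore at most $c_1rh^4\le k/2$. The dimension is $rq=O(N^7)$.

**Theorem 3.2 (Lower bound for Lipschitz losses).** Every $(\epsilon,\delta)$-differentially private algorithm for (1) has excess risk $\Omega(\Gamma/\log^2N)$.

*Proof.* Let $\theta_{\boldsymbol\sigma}=(x_{\sigma_1},\dots,x_{\sigma_r})/(4\sqrt{rK})$, which lies in $\mathcal C$. Let $E_{\boldsymbol\sigma}$ be the set of $\theta$ for which more than $r/2$ of the values $\varphi_{\sigma_j}(4\sqrt{rK}\theta^{(j)})$ are below $1/4$.

Outside $E_{\boldsymbol\sigma}$, the sum in (1) is at least $r/8$. At $\theta_{\boldsymbol\sigma}$ it is at most $r/16$. Hence
$$\ell(\theta;\boldsymbol\sigma)-\ell(\theta_{\boldsymbol\sigma};\boldsymbol\sigma)\ge\alpha:=\frac1{896\sqrt K}\qquad\text{for all }\theta\notin E_{\boldsymbol\sigma}.\tag{2}$$
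For fixed $\theta$ and uniform $\boldsymbol\sigma$, Part 3 and a union bound over sets of blocks give
$$\Pr_{\boldsymbol\sigma}[\theta\in E_{\boldsymbol\sigma}]\le2^r\big(2^{-3K/4}\big)^{r/2}\le2^{-rK/4}.\tag{3}$$

Set $M=\lfloor rK/(16\epsilon)\rfloor$, so that $rK/(32\epsilon)\le M\le n$. Let $\mathcal D_{\boldsymbol\sigma}$ contain $M$ copies of $\boldsymbol\sigma$ and $n-M$ copies of $\bot$. Let $\mathcal D_\bot$ contain only $\bot$. Applying the definition of privacy $M$ times gives
$$\Pr[\mathcal A(\mathcal D_{\boldsymbol\sigma})\in E_{\boldsymbol\sigma}]\le e^{\epsilon M}\big(\Pr[\mathcal A(\mathcal D_\bot)\in E_{\boldsymbol\sigma}]+M\delta\big).$$
We have $M\delta\le n\delta\le\sqrt\delta\le e^{-rK/2}$. By (3), the average of the right side over $\boldsymbol\sigma$ is at most
$$e^{rK/16}\big(2^{-rK/4}+e^{-rK/2}\big)<\tfrac12,$$
since $rK\ge64$.

Thus, for some $\boldsymbol\sigma$, the output on $\mathcal D_{\boldsymbol\sigma}$ misses $E_{\boldsymbol\sigma}$ with probability at least $1/2$. By (2), the excess risk is at least
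$$\frac{M\alpha}{2}=\Omega\Big(\frac{r\sqrt K}{\epsilon}\Big)=\Omega\Big(\frac{\sqrt{rN}}{\epsilon}\Big)=\Omega\Big(\frac{\Gamma}{\log^2N}\Big).\qquad∎$$

***Dependence on smoothness:*** The losses (1) are $O(K^{3/2}h)$-smooth. The bound $\Omega(r\sqrt K/\epsilon)$ used only $K\ge64$ and $rK\le N$, so we may choose a smaller $K$. This gives the lower bound $\tilde\Omega(k\beta^{1/3}/\epsilon)$ for $\beta$-smooth losses, for every $\beta$ between a large constant and $(N/k)^{3/2}$.

### 3.2 Lower Bounds for Strongly Convex Functions

Keep the notation above. For $0<\Delta\le1$, set $\omega=\min\{1,M\alpha/(\Delta n)\}$ and
$$\tilde\ell(\theta;d)=\frac\omega2\,\ell(\theta/\omega;d)+\frac\Delta2\|\theta\|^2.\tag{4}$$
These losses are $\Delta$-strongly convex, and their gradients have norm at most 1 on $\mathcal C$. The rank bound for (1) holds on the whole space, and the quadratic adds one common direction. So the gradient rank is at most $k/2+1\le k$.

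**Theorem 3.3 (Lower bound for strongly convex losses).** Every $(\epsilon,\delta)$-differentially private algorithm for (4) has excess risk $\Omega(\Gamma_\Delta/\log^4N)$.

*Proof.* Statements (2) and (3) hold on the whole space. The preceding argument therefore gives a $\boldsymbol\sigma$ such that the output $\theta$ on $\mathcal D_{\boldsymbol\sigma}$ satisfies $\theta/\omega\notin E_{\boldsymbol\sigma}$ with probability at least $1/2$. On that event, its total loss exceeds that of $\omega\theta_{\boldsymbol\sigma}\in\mathcal C$ by at least
$$\frac{M\alpha\omega}2-\frac{\Delta n\omega^2}8\ \ge\ \frac{M\alpha\omega}4\ =\ \frac14\min\Big\{M\alpha,\frac{(M\alpha)^2}{\Delta n}\Big\}.$$
Now substitute $M\alpha=\Omega(\Gamma/\log^2N)$. ∎

Theorems 2.1, 2.2, 3.2 and 3.3 together give Theorem 1.1.

## 4 Locally Indistinguishable Convex Functions and the Proof of Lemma 3.1

We work with the complete binary tree whose nodes are the strings of length at most $K$. Write $|u|$ for the depth of $u$. Write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. Let $S(u)$ be the set of leaves with prefix $u$. Fix
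$$\tau=\frac1{16K},\qquad \zeta=\frac{\tau^2}{200K},\qquad \rho=\frac{\tau}{100h}.$$

### 4.1 Our Construction

Choose unit vectors $w_u\in\mathbb R^q$, one per node, with $|\langle w_u,w_v\rangle|\le\zeta$ for $u\ne v$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $q=O(K/\zeta^2)=O(K^7)$. Define
$$y_u(x)=\langle w_u,x\rangle,\qquad t_u(x)=(|y_u(x)|-\tau)_+,\qquad \mu_v(x)=\Big(\sum_{z\succeq v}t_z(x)^2\Big)^{1/2}.$$
We call $\mu_v$ the *mass* of $v$. It is convex in $x$, because it is the Euclidean norm of a vector of nonnegative convex functions. Masses do not increase along a downward path.

For $u\prec v$, let $e_{u,v}=(\mu_u^2-\mu_v^2)^{1/2}$. This is the norm of $t$ on the nodes that are in the subtree of $u$ but not in the subtree of $v$.

**Claim 4.1.** For $\|x\|\le7\sqrt K$, the set $A(x)=\{u:|y_u(x)|\ge\tau\}$ satisfies $\sum_{u\in A(x)}y_u(x)^2\le2\|x\|^2$. On this ball, the map $x\mapsto(t_u(x))_u$ is $\sqrt2$-Lipschitz. Hence so are all the functions $\mu_v$ and $e_{u,v}$.

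*Proof.* For any set $A$ of at most $1/\zeta$ nodes, the Gram matrix of $(w_u)_{u\in A}$ has norm at most 2 by Gershgorin's theorem. Thus
$$\sum_{u\in A}\langle w_u,x\rangle^2\le2\|x\|^2\qquad\text{for all }x.\tag{5}$$
The number $1/\zeta$ is an integer. If $A(x)$ had a subset of that size, (5) would give $200K\le98K$. So (5) applies to $A(x)$, and $|A(x)|\le98K/\tau^2$.

For two points $x,x'$ of the ball, it follows that $|A(x)\cup A(x')|\le1/\zeta$. The vector $t(x)-t(x')$ is supported on this union, and $|t_u(x)-t_u(x')|\le|\langle w_u,x-x'\rangle|$. Apply (5) to $x-x'$. ∎

The first ingredient of the loss rewards progress along a path:
$$H_u(x)=\max_{z\preceq u}\big(1-y_z(x)-4\tau|z|\big).$$

The second ingredient merges records. A *fork* is an ordered pair of nodes $(u,v)$ of one of two kinds:

- It has *level 0* if $u$ and $v$ are siblings.
- It has *level* $i\in\{1,\dots,h\}$ if $u\prec v$, the depth $|u|$ is a multiple of $2^i$, and $|v|=|u|+2^i$.

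A fork *applies* to a leaf $\sigma$ if $u\preceq\sigma$ and $v\not\preceq\sigma$. A fork of level $i$ has value
$$Q_{u,v}(x)=H_u(x)+\Big(3+\frac ih\Big)\mu_v(x)-2\tau.$$
Finally, set
$$f_\sigma(x)=\max\Big\{H_\sigma(x),\ \max_{(u,v)\text{ applying to }\sigma}Q_{u,v}(x)\Big\}.$$
Each $f_\sigma$ is convex and satisfies $f_\sigma(0)=1$. On $B(0,7\sqrt K)$, its Lipschitz constant is at most $1+4\sqrt2<7$.

The coefficient $3+i/h$ slightly favors longer forks. If almost all of the mass at $u$ lies below $v$, the fork $(u,v)$ dominates every term that could reveal where a record leaves the path between $u$ and $v$.

### 4.2 Conditions for Losses to Coincide

**Claim 4.2.** Fix $x$. In each of the following cases, $f_\sigma(x)$ is the same for all $\sigma\in S$.

1. $S=S(z)$, and $2\mu_z\le\tau$.
2. $S=S(z)$, and some $a\preceq z$ has a sibling $\bar a$ with $2\mu_a+4\mu_z\le3\mu_{\bar a}$.
3. $S=S(u)\setminus S(v)$ for a fork $(u,v)$ of level $i\ge1$, and $6h\,e_{u,v}\le\mu_v$.

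*Proof.* Suppose $u\preceq\sigma$, and $t_z\le e$ for every $z$ with $u\preceq z\preceq\sigma$. Then
$$H_u\le H_\sigma\le H_u+2(e-\tau)_+.\tag{6}$$
Indeed, for $u\prec z\preceq\sigma$, the term of $z$ in $H_\sigma$ exceeds the term of $u$ by at most $|y_u|+|y_z|-4\tau\le2e-2\tau$.

Call a fork *divided* if it applies to some but not all members of $S$. Take $\sigma,\sigma'\in S$. By symmetry, it suffices to prove $f_\sigma\le f_{\sigma'}$. For this, we need only bound $H_\sigma$ and the divided forks applying to $\sigma$ by $f_{\sigma'}$. Every fork $(u',v')$ applying to $\sigma$ satisfies $H_{u'}\le H_\sigma$.

When $S=S(z)$, a divided fork $(u',v')$ has at least one node strictly below $z$. Then $v'$ is below $z$, so
$$Q_{u',v'}\le H_\sigma+4\mu_z-2\tau.\tag{7}$$

*Case 1.* Applying (6) at $z$ with $e=\mu_z$ gives $H_\sigma=H_z$. By (7), every divided fork applying to $\sigma$ has value at most $H_z$. Finally, $H_z\le f_{\sigma'}$.

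*Case 2.* The fork $(a,\bar a)$ applies to all of $S$. Apply (6) at $a$ with $e=\mu_a$. This gives $H_\sigma\le\max\{H_a,Q_{a,\bar a}\}\le f_{\sigma'}$. Together with (7), it also gives
$$Q_{u',v'}\le H_a+2\mu_a+4\mu_z-2\tau\le Q_{a,\bar a}\le f_{\sigma'}.$$

*Case 3.* Write $e=e_{u,v}$. The fork $(u,v)$ applies to all of $S$. The path from $u$ to $\sigma$ avoids the subtree of $v$, so (6) holds with this $e$. In particular, $H_\sigma\le\max\{H_u,Q_{u,v}\}\le f_{\sigma'}$.

Let $Z$ be the set of nodes strictly below $u$ and outside the subtree of $v$. A node outside $Z$ is a prefix of all members of $S$ or of none. A divided fork $(u',v')$ therefore has a node in $Z$, and so $v'$ is below $u$. There are two possibilities.

- Its level is less than $i$. Then we use $\mu_{v'}\le\mu_u\le\mu_v+e$.
- Its level is at least $i$. Then both of its depths are multiples of $2^i$, so its node in $Z$ has depth at least $|v|$. The subtree of that node is disjoint from the subtree of $v$ and contains $v'$. Hence $\mu_{v'}\le e$.

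All mass coefficients are at most 4, and $H_{u'}\le H_u+2e$. In both cases, therefore,
$$Q_{u',v'}\le H_u+\Big(3+\frac{i-1}h\Big)\mu_v+6e-2\tau\le Q_{u,v}\le f_{\sigma'}.\qquad∎$$

### 4.3 Counting the Local Restrictions

**Claim 4.3.** If $\|x_0\|\le6\sqrt K$, the functions $f_\sigma$ have $O(h^4)$ distinct restrictions to $B(x_0,\rho)$.

*Proof.* Call a set of leaves *uniform* if all of its functions agree on $B(x_0,\rho)$. We cover the leaves by $O(h^4)$ uniform sets.

All quantities below are evaluated at $x_0$. By Claim 4.1, the root has mass at most $9\sqrt K$. Also, each $\mu_v$ and $e_{u,v}$ changes by at most $\sqrt2\rho\le\tau/(70h)$ as we move from $x_0$ within the ball.

**Live and dead nodes.** Form the *heavy path* by starting at the root and always moving to a child of largest mass. For a node $z$ off this path, let $a(z)$ be its shortest prefix off the path. Let $\bar a(z)$ be the sibling of $a(z)$. Then $\bar a(z)$ is on the heavy path and $\mu_{a(z)}\le\mu_{\bar a(z)}$.

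Call $z$ *dead* if $\mu_z\le\tau/4$, or if $z$ is off the heavy path and $\mu_z\le\mu_{\bar a(z)}/8$. Otherwise call it *live*. Every prefix of a live node is live.

If $z$ is dead, then $S(z)$ is uniform. When $\mu_z\le\tau/4$, Case 1 of Claim 4.2 holds throughout the ball. Otherwise $\mu_{\bar a(z)}\ge8\mu_z>2\tau$, and
$$3\mu_{\bar a(z)}-2\mu_{a(z)}-4\mu_z\ \ge\ \mu_{\bar a(z)}/2\ >\ \tau.$$
The left side changes by at most $9\tau/(70h)$, so Case 2 holds throughout the ball. In particular, we are done if the root is dead. Assume from now on that it is live.

**The live nodes lie on $O(h)$ paths.** A *tip* is a live node off the heavy path with no live child. Group the tips $z$ by the integer power of two $m$ for which $\mu_{\bar a(z)}\in(m,2m]$. These masses lie in $(\tau/4,9\sqrt K]$, so there are $O(h)$ groups.

Within one group, let $\bar a$ be the shallowest of the nodes $\bar a(z)$, and let $a$ be its sibling. The tips of the group have disjoint subtrees, each contained in the subtree of $a$ or of $\bar a$. Their squared masses therefore sum to at most $\mu_a^2+\mu_{\bar a}^2\le8m^2$. Each squared mass exceeds $m^2/64$, so the group has at most 512 tips.

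The live nodes are thus covered by the following downward paths, which we call *segments*:

- the live part of the heavy path;
- for each of the $O(h)$ tips $z$, the path from $a(z)$ to $z$.

For a segment $P$, let $R_P$ be the ratio of its first mass to its last. The heavy segment has $R_P\le36\sqrt K/\tau$. Every other segment has $R_P\le8$.

**Quiet intervals.** Fix a segment $P$, and consider the dyadic intervals of depths $[j2^i,(j+1)2^i]\subseteq[0,K]$ with $1\le i\le h$. Call such an interval *quiet* if $P$ has nodes $u\prec v$ at its two endpoints and $12h\,e_{u,v}\le\mu_v$.

In that case $S(u)\setminus S(v)$ is uniform. Indeed, $v$ is live, so
$$\mu_v-6h\,e_{u,v}\ge\mu_v/2>\tau/8.$$
The left side changes by at most $(6h+1)\tau/(70h)\le\tau/10$. Hence Case 3 of Claim 4.2 holds throughout the ball.

Call a dyadic interval *loud* if it contains an edge of $P$ and is not quiet. For each length, at most two loud intervals extend beyond $P$. Each of the others has endpoint nodes satisfying
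$$\mu_u^2=\mu_v^2+e_{u,v}^2>\Big(1+\frac1{144h^2}\Big)\mu_v^2.$$
Intervals of equal length share no edges, and mass does not increase along $P$. So there are $O(h^2\log(2R_P))$ loud intervals of each length, and $O(h^3\log(2R_P))$ in total.

Partition the edges of $P$ into maximal quiet intervals and single edges that lie in no quiet interval. Each part is either the whole interval $[0,K]$ or one half of a loud interval. The partition therefore has $O(h^3\log(2R_P))$ parts. Summing over the segments gives $O(h^4)+O(h)\cdot O(h^3)=O(h^4)$ parts.

**The cover.** Take a leaf $\sigma$, let $z$ be its longest live prefix, and choose a segment $P$ containing $z$.

If $z$ is the last node of $P$, then either $\sigma=z$, or $\sigma\in S(z')$ for a dead child $z'$ of $z$. These cases require at most two uniform sets per segment.

Otherwise, consider the edge of $P$ leaving $z$. It leads to a live node, so $\sigma$ passes through the other child $z'$ of $z$, which is dead.

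- If the edge lies in a maximal quiet interval with endpoint nodes $u,v$, then $\sigma$ belongs to the uniform set $S(u)\setminus S(v)$.
- If the edge is a part by itself, then $\sigma$ belongs to the uniform set $S(z')$.

This uses at most one uniform set per part, so the cover has size $O(h^4)$. ∎

### 4.4 Proof of Lemma 3.1

We first extend the functions to the whole space. Let $g(x)=14(\|x\|-2\sqrt K)_+$. For $5\sqrt K\le\|x\|\le7\sqrt K$, we have $f_\sigma(x)\le1+7\|x\|\le g(x)$. The two formulas
$$F_\sigma(x)=\begin{cases}\max\{f_\sigma(x),g(x)\},&\|x\|\le7\sqrt K,\\ g(x),&\|x\|\ge5\sqrt K\end{cases}$$
therefore agree where both apply. The function $F_\sigma$ is nonnegative. It is convex and 14-Lipschitz near every point, and hence globally.

Let $\varphi_\sigma$ be the Moreau envelope of $F_\sigma$ with $\lambda=\rho/28$. It is nonnegative and convex. We check the four properties.

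*Part 1.* The envelope is 14-Lipschitz, and its smoothness is $28/\rho=O(Kh)$.

*Part 2.* Let $x_\sigma=\sum_{u\preceq\sigma}w_u$. Then $\|x_\sigma\|^2\le(K+1)+(K+1)^2\zeta\le4K$, so $g(x_\sigma)=0$. For every node $u$,
$$\big|y_u(x_\sigma)-\mathbf 1[u\preceq\sigma]\big|\le(K+1)\zeta\le\tau.$$
Thus $H_\sigma(x_\sigma)\le\tau$, and $\mu_v(x_\sigma)=0$ whenever $v\not\preceq\sigma$. It follows that $\varphi_\sigma(x_\sigma)\le F_\sigma(x_\sigma)\le\tau\le1/16$.

*Part 3.* Suppose $\varphi_\sigma(x)<1/4$. Since $F_\sigma\le\varphi_\sigma+7\rho/2$, we have $F_\sigma(x)<1/2$. This forces $\|x\|\le5\sqrt K$ and
$$\tfrac12>H_\sigma(x)\ge1-y_\sigma(x)-4\tau K=\tfrac34-y_\sigma(x).$$
Hence $y_\sigma(x)>1/4$. By Claim 4.1, at most $32\|x\|^2\le800K$ leaves have this property. Finally, $800K\le2^{K/4}$ for $K\ge64$.

*Part 4.* Fix $x_0$. If $\|x_0\|>6\sqrt K$, every $F_\sigma$ equals $g$ on $B(x_0,\rho)$. Otherwise $F_\sigma=\max\{f_\sigma,g\}$ on that ball, and Claim 4.3 gives $O(h^4)$ distinct restrictions.

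The minimum defining the envelope at $x$ is attained within distance $14\lambda=\rho/2$ of $x$. So the restriction of $F_\sigma$ to $B(x_0,\rho)$ determines the restriction of $\varphi_\sigma$ to $B(x_0,\rho/2)$. The functions $\varphi_\sigma$ therefore have $O(h^4)$ distinct restrictions to this smaller ball. ∎

## References

- [AKL21] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Differentially private empirical risk minimization: efficient algorithms and tight error bounds. arXiv:1405.7085.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.
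- [Fel16] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- [GGKKM24] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- [KRRT20] P. Kairouz, M. Ribero, K. Rush, A. Thakurta. Fast dimension independent private AdaGrad on publicly estimated subspaces. arXiv:2008.06570.
- [LSB12] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
- [LWMW25] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.
- [MN25] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
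- [Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.
- [NJLS09] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization, 2009.
- [SSK24] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.
- [SSTT20] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading curse of dimensionality in unconstrained private GLMs via private gradient descent. arXiv:2006.06783.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
- [ZWB20] Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. arXiv:2007.03813.
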